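# On the Achievable Rate of Zero-Crossing Signaling with Strictly Bandlimited Waveforms and 1-Bit Output Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to signal to a 1-bit receiver is to encode data in the distances between zero-crossings. We study which distance processes a strictly bandlimited transmitter can produce, and what they achieve at high signal-to-noise ratio (SNR) $\rho$. First, every stationary ergodic binary waveform with fewer than $2W$ transitions per second on average is the sign of a bounded stationary signal of bandwidth $W$. No minimum distance is needed, and $2W$ cannot be increased. It follows that Shamai's upper bound on the noise-free rate with oversampling is tight. Second, we consider the Gaussian channel with an ideal lowpass receive filter and unlimited oversampling, and optimize the mutual information rate over distance distributions and stationary bandlimited waveforms. For i.i.d. distances the optimum is $W(\log\rho-\log\log\rho)+O(W\log\log\log\rho)$. To the same accuracy, a fixed finite number of source states does not help, and independent blocks of $m$ distances divide the second term by $m$. Under a minimum distance of $1/(2W)$ the second term doubles, even if arbitrary memory is allowed.

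**Index Terms.** One-bit quantization, zero-crossing modulation, timing channel, continuous-time channel.

## I. Introduction

A fast comparator is much simpler than a fast high-resolution converter. It reports only the times at which the received signal changes sign, so the modulation has to place its information there.

Gilbert [2] and Shamai [3] showed that oversampling the sign of a noiseless bandlimited signal increases the rate. Using signals with one zero per Nyquist interval, as in Bar-David's work [4], Shamai achieved $\log(M+1)$ per Nyquist interval with $M$-fold oversampling. He also proved the upper bound $\log M+(M-1)\log\frac{M}{M-1}$. Gains in the presence of noise were established in [5], [6], and with approximately bandlimited waveforms in [7]. Zero-crossing modulation [8], [9] uses runlength-limited sequences. The related channel with a two-level input and an unquantized output is treated in [10].

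Our starting point is the work of Bender, Dörpinghaus and Fettweis [1] on the continuous-time additive white Gaussian noise (AWGN) channel. Their zero-crossing distances are i.i.d., each equal to $1/(2W)$ plus an exponential variable of parameter $\lambda$. Their waveform is not bandlimited, and they model its lowpass distortion as Gaussian noise. The resulting bounds saturate as the SNR grows.

This leaves two questions. Can prescribed random distances be transmitted through the band without distortion? If so, how close can signaling with distances come to the unquantized capacity $W\log(1+\rho)$?

We show that distortion can be avoided whenever the mean crossing rate is below $2W$. The distances of [1], carried by a suitable waveform, then give a rate that does not saturate. We also determine the first two terms of the best high-SNR rate for i.i.d., finite-state, block-independent and runlength-limited distances. The upper bounds cover all stationary bandlimited waveforms, including those that use noise-induced crossings to carry information. We make no assumptions on insertions or deletions.

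The existence result rests on the Beurling–Malliavin theorems [11], [12], [13]. These were applied to random sequences in [14], and nonnegative multipliers were used to preserve sign changes in [15]. Shift-equivariant zero sets of perturbed periodic bandlimited functions appear in [16]. The upper bounds use the Kac–Rice argument and zero counting by Jensen's formula, as in [17]. A Cauchy determinant related to that of Appendix B occurs in [10].

Section II gives the model and Section III the results. Section IV constructs the waveforms and Section V bounds their rate from below. Section VI analyzes the received zeros for an arbitrary input. The bounds are combined in Section VII, and Section VIII concludes.

Logarithms are natural. A prime marks an information rate and a dot marks a time derivative. We write $a^{\pm}=\max(\pm a,0)$ and $f^*(z)=\overline{f(\bar z)}$. The positive constants $c,C$ may change from line to line and never depend on $\rho$.

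## II. System Model

Time is measured in Nyquist intervals $1/(2W)$, and the filtered noise has unit variance. Rates are in nats per Nyquist interval, so multiplication by $2W$ gives nats per second. We take $\rho$ large and put
$$L=\tfrac12\log\rho,\qquad \Lambda=\log L .$$

### A. Input Signals and Distance Sources

An *input* is a strictly stationary real process $x(t)$ with $\mathbb E\,x(0)^2\le\rho$ and power spectrum supported in the angular frequencies $[-\pi,\pi]$. Its *zero-crossings* are its sign changes.

Let $PW$ be the space of $L^2$ functions with spectrum in $[-\pi,\pi]$. Almost every path of an input has the form $x(0)+tg(t)$ with $g\in PW$ [18]. It is therefore entire, of exponential type at most $\pi$, and in the Cartwright class, meaning $\int\log^+|x(t)|/(1+t^2)\,dt<\infty$. Conversely, a stationary process with paths of type at most $\pi$, bounded by $\sqrt\rho$ on $\mathbb R$, is an input, because its autocorrelation is also bounded and of type at most $\pi$.

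A *binary source of rate* $d\in(0,\infty)$ is a stationary $\pm1$ process $s(t)$ that almost surely has $(d+o(1))T$ transitions in $[0,T]$. Every ergodic process with a finite positive mean transition rate qualifies. The transitions are denoted $\dots<t_0\le0<t_1<\dots$. We write $\mathbb E^0$ for the Palm expectation, under which $t_0=0$ and the distances $t_k-t_{k-1}$ form a stationary sequence [19].

We consider two classes of inputs.

- **The class $\mathcal I_{m,q}$.** The crossings are divided, in a jointly stationary way, into blocks of $m$ consecutive distances, and each block carries one of $q$ labels. Let $B_0<B_1<\dots$ be the block boundaries after time $0$. Given $B_0$ and all labels, the blocks after $B_0$ are independent, and the law of each depends only on its label.
- **The class $\mathcal R$.** All distances are at least $1$, that is, $1/(2W)$ seconds. Their dependence is arbitrary.

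Thus $\mathcal I_{1,1}$ describes i.i.d. distances and $\mathcal I_{m,1}$ i.i.d. blocks. A finite-state source emitting one distance per step is covered by $\mathcal I_{1,q}$, with state transitions as labels. Neither class restricts the waveform between crossings.

### B. Channel Model

The receiver observes $y(t)=\operatorname{sgn}r(t)$, where $r=x+n$. The noise $n$ is centered Gaussian, independent of the transmitter, with autocorrelation $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$. Let $y_M^T$ denote the samples $y(k/M)$, $0\le k<MT$. The rate with unlimited oversampling is
$$I'(x)=\sup_{M\in\mathbb N}\ \lim_{T\to\infty}\frac1T\,I(x;y_M^T). \tag{1}$$
The limit exists because $H(y_M^T)$ and $H(y_M^T|x)$ are subadditive in the integer $T$. An upper bound on (1) also bounds the information about the transmitted distances. In all our constructions, $x$ is a function of the binary source.

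### C. Zeros of the Received Signal

Let $\mathcal P$ denote convolution with $1/(\pi(1+t^2))$. For $w\in\mathbb C$ put
$$\chi_w(t)=\frac12\log\Big(1+\frac{1+2|\operatorname{Im}w|}{|t-w|^2}\Big).$$
Then $\int\chi_w=\pi$, and
$$\chi_w(t)\le4\chi_w(\tau)\quad\text{whenever }|\tau-w|\le2|t-w|. \tag{2}$$

A nonzero real Cartwright function $f$ of type $\sigma$ is, up to a constant, the principal value product over its zeros. These zeros have density $\sigma/\pi$ in each direction [20, Lectures 16–17]. Reflecting the upper zeros into the lower half-plane gives a function $f^\flat$ with $|f^\flat|=|f|$ on $\mathbb R$. The Nevanlinna representation gives $\log|f^\flat(t+i)|=\sigma+\mathcal P\log|f|(t)$. Evaluating $|f^\flat(t+i)/f^\flat(t)|$ factor by factor yields
$$\sum_{f(w)=0}\chi_w=\sigma+\mathcal P\log|f|-\log|f| .$$

We apply this to $r$, whose type is some $\sigma\le\pi$. Let $\mathcal Z$ be its set of real zeros, with intensity $d_r$. These zeros are almost surely simple by Bulinskaya's lemma, since $r(t)$ has a bounded density. Put $u=\log|r|-L$, which is integrable, and $\Omega=\pi-\sigma+\sum_{w\notin\mathbb R}\chi_w\ge0$. Then
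$$\sum_{z\in\mathcal Z}\chi_z+\Omega=\pi+\mathcal Pu-u . \tag{3}$$
Taking expectations gives
$$\mathbb E\,\Omega(0)=\pi(1-d_r),\qquad\text{so } d_r\le1 . \tag{4}$$

## III. Realizable Sources and Achievable Rates

**Theorem 1.** *Let $s$ be a binary source of rate $d$. If $d<1$, there is an input $x$ with $|x|\le1$, obtained from $s$ by a measurable time-invariant map, with the following property. Almost surely its real zeros are simple, they are exactly the transitions of $s$, and $\operatorname{sgn}x=s$ elsewhere. If $d>1$, no input of any power has these zero-crossings.*

**Corollary 1.** *For $M\ge2$, the supremum over inputs of the entropy rate of the noise-free samples $\operatorname{sgn}x(k/M)$ equals $\log M+(M-1)\log\frac M{M-1}$ per Nyquist interval.*

**Theorem 2.** *Fix $m,q\ge1$. As $\rho\to\infty$, the following hold.*

*(a) For independent and finite-state blocks,*
$$2W\sup_{x\in\mathcal I_{m,q}}I'(x)=W\Big[\log\rho-\frac1m\log\log\rho+O(\log\log\log\rho)\Big].$$

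*(b) For minimum distance $1/(2W)$,*
$$2W\sup_{x\in\mathcal R}I'(x)=W\big[\log\rho-2\log\log\rho+O(\log\log\log\rho)\big].$$
*The distances of [1] with $\lambda=W\log\rho$ achieve this with a suitable waveform.*

*(c) For every fixed $\beta<1/(2W)$, there are inputs with minimum distance at least $\beta$ seconds that achieve $W[\log\rho-O(\log\log\log\rho)]$ nats per second.*

*(d) Fix a distance law that is bounded away from zero and has a bounded density, a finite seventh moment and mean $\mu>1$. There are inputs with i.i.d. distances of this law and $I'(x)\ge L/\mu-O(1)$. This includes the law of [1] for every $\lambda$.*

The upper bounds come from a property of all inputs of high rate. Let $N_x(\ell)$ be the number of zero-crossings of $x$ in $(0,\ell]$.

**Theorem 3.** *There is an absolute constant $C$ such that, for all sufficiently large $\rho$, every input with $I'(x)\ge L-\kappa$, $\kappa\ge1$, satisfies*
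$$\Pr\big(|N_x(\ell)-\ell|>K\big)\le C\kappa\Big(\frac{\log\ell}{K}+\frac{\ell}{L}\Big),\qquad 2\le\ell\le L,\quad K\ge4 .$$

The crossings of a good input must therefore follow a clock at the Nyquist rate, whereas independent distances drift like a random walk. This suggests the form of Theorem 2. Giving up a fraction $\varepsilon$ of the crossings costs $\varepsilon L$. The spare bandwidth absorbs a bounded drift over $1/\varepsilon$ steps, so each distance can vary by about $\sqrt\varepsilon$, at a cost of $\frac12\log(1/\varepsilon)$. The best choice is $\varepsilon\approx1/L$. In $\mathcal R$, a distance can vary only by about $\varepsilon$.

## IV. Bandlimited Signals with Prescribed Zero-Crossings

Signals with the same sign pattern can be added without moving their crossings. It thus suffices to construct one decaying pulse with the sign pattern of the whole source path, and then to superpose such pulses along the time axis.

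### A. General Sources

*Proof of Theorem 1.* The case $d>1$ is excluded by the density of zeros in Section II-C. Let $d<b<b_1<1$.

*Step 1: a function vanishing at the transitions.* We use Redheffer's form of the Beurling–Malliavin theorem [12], [13]. If distinct integers $j_k$ satisfy $\sum|1/t_k-b/j_k|<\infty$, finitely many terms being ignored, then some nonzero $f\in L^2$ with spectrum in $[-\pi b_1,\pi b_1]$ vanishes at all $t_k$.

Assign the transitions to integer slots as in a first-come first-served queue:
$$j_k=\max_{i\le k}\big(\lceil bt_i\rceil+k-i\big),\qquad D_k=\max_{i\le k}\big(k-i-b(t_k-t_i)\big).$$
Since $bt_k/k\to b/d>1$ as $|k|\to\infty$, these maxima are finite and $D_k=o(|k|)$. The $j_k$ increase strictly, and $0\le j_k-bt_k\le D_k+1$. The sequence $D_k$ is stationary under the Palm law, so
$$\mathbb E^0\sum_{k\ne0}\frac{D_k\mathbf 1\{D_k\le|k|\}}{k^2}=\mathbb E^0\Big[D_0\sum_{|k|\ge\max(D_0,1)}k^{-2}\Big]\le4 .$$
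Hence $\sum_{k\ne0}D_k/k^2<\infty$ almost surely. This event is shift-invariant, so it also has probability one under the stationary law. Redheffer's condition follows. Replacing $f$ by $f+f^*$ or $i(f-f^*)$, we may take $f$ real.

*Step 2: correcting the sign.* Let $O=\{t:f(t)s(t)<0\}$. Up to a discrete set, $O$ is a locally finite union of intervals whose finite endpoints are zeros of $f$. For $\operatorname{Im}z>0$ define
$$H(z)=\exp\int_O\Big(\frac1{t-z}-\frac t{1+t^2}\Big)dt .$$
A bounded interval $(\alpha_1,\alpha_2)$ contributes a positive multiple of $(\alpha_2-z)/(\alpha_1-z)$. Thus $H$ extends to a real meromorphic function. It is negative inside these intervals and positive outside, with simple zeros and poles at their endpoints. So $F=fH$ is entire and $sF\ge0$ on $\mathbb R$.

In the upper half-plane $0\le\arg H\le\pi$, so $H$ is of bounded type with mean type zero. Krein's theorem states that an entire function of bounded type in both half-planes is in the Cartwright class, with type equal to the larger mean type [20, Lecture 16]. Hence $F$ is a Cartwright function of type at most $\pi b_1$.

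*Step 3: decay and simple zeros.* By the multiplier theorem [11], for each $a>0$ there is a nonzero entire $G$ of type at most $a$ with $G$ and $FG$ bounded on $\mathbb R$. For small $a$, the function
$$g_0(z)=F(z)G(z)G^*(z)\,\frac{\sin^2az}{z^2}$$
has type at most $\pi$, is $O(1/(1+t^2))$ on $\mathbb R$, and satisfies $sg_0\ge0$.

The required multiplicity of a real zero is one at a transition and zero elsewhere. Let $w_i$ be the points where $g_0$ exceeds it. The excess is an even number $2m_i$. Put
$$g(z)=g_0(z)+\sum_i c_i\,\frac{g_0(z)}{(z-w_i)^{2m_i}},$$
with $c_i>0$ so small that the series converges in the norm $\sup_t(1+t^2)|\cdot|$. All terms have the same sign pattern, so neither values nor slopes at transitions can cancel. Thus $g$ has the sign of $s$ and exactly the required real zeros. We say that $g$ *fits* $s$.

*Step 4: stationarity.* The real entire functions of type at most $\pi$ with $|g(t)|\le1/(\pi(1+t^2))$ form a compact metrizable space under locally uniform convergence. Fitting is a Borel relation. By the Jankov–von Neumann selection theorem, there is a Borel map $s\mapsto g_s$ into this space such that $g_s$ fits $s$ almost surely. Define
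$$x(t)=\int_{\mathbb R} g_{s(\cdot+v)}(t-v)\,dv .$$
This map commutes with time shifts, and $|x|\le1$. The truncated integrals are bounded by $e^{\pi|\operatorname{Im}z|}$, so $x$ is entire of type at most $\pi$. By stationarity and Fubini's theorem, almost surely the integrand fits $s$ for almost every $v$. Hence $x$ fits $s$. ∎

*Proof of Corollary 1.* The stated value is $Mh_2(1/M)$, where $h_2$ is the binary entropy. The crossing intensity of an input is at most one. Successive samples therefore differ with probability at most $1/M\le1/2$, which gives Shamai's upper bound.

Conversely, let $\Theta$ be uniform on $[0,1]$. Place a transition at each point $(k+\Theta)/M$ independently with probability $p<1/M$, and choose the initial sign uniformly. Theorem 1 applies to this source, and the samples have entropy rate $Mh_2(p)$. Let $p\uparrow1/M$. ∎

### B. Control of the Slopes

In noise we also need steep crossings. Consider a binary source of rate $d=1-\varepsilon<1$, put $\mu=1/d$ and $e_k=t_k/\mu-k$, and assume:

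- **(S1)** All distances are at least $a_0>0$, and $\mu\le\mu_0$.
- **(S2)** For all $j\ge1$, $\ \big(\mathbb E^0\max_{|k|\le j}|e_k|^7\big)^{1/7}\le b_0\,(1+\varepsilon j)^{1/2}/\log(2/\varepsilon)$.

In this subsection and in Section V, $c$ and $C$ depend only on $a_0,\mu_0,b_0$. In particular, they do not depend on $\varepsilon$.

**Lemma 1.** *Under (S1) and (S2), the signal in Theorem 1 can be chosen with $\mathbb E^0\log(1/|\dot x(0)|)\le C$.*

*Proof.* Under the Palm law put
$$X=1+\log(2/\varepsilon)\,\sup_k\frac{|e_k|}{(1+\varepsilon|k|)^{2/3}},\qquad \Pi(z)=z\prod_{k\ge1}\Big(1-\frac z{t_k}\Big)\Big(1-\frac z{t_{-k}}\Big).$$
Applying (S2) on the ranges $2^i\le1+\varepsilon|k|<2^{i+1}$ gives $\mathbb E^0X^7\le C$. Let $X_j$ and $\Pi_j$ be the same objects for the transitions seen from $t_j$. Appendix A shows that
$$|\Pi(z)|\le\exp\big(\pi d|\operatorname{Im}z|+CX(1+\varepsilon|z|)^{3/4}\big),\qquad \dot\Pi_j(-t_j)=1/\dot\Pi(t_j). \tag{5}$$

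By Ingham's theorem [21], some nonzero function with spectrum in $[-\pi/2,\pi/2]$ is $O(\exp(-|t|^{9/10}))$. Convolve its squared modulus with $\exp(-|t|^{7/8})$. The result $\psi$ has type at most $\pi$, and subadditivity of $|t|^{7/8}$ gives
$$c\,e^{-|t|^{7/8}}\le\psi(t)\le C\,e^{-|t|^{7/8}} .$$
For $v\ge0$ we have $CX(1+v)^{3/4}-v^{7/8}+\log(1+v^2)=O(X^7)$, uniformly in $v$. So for a suitable constant $C_1$, the pulses
$$g_j(t)=e^{-C_1X_j^7}\,\Pi_j(t)\,\psi(\varepsilon t)$$
satisfy $|g_j(t)|\le1/(1+\varepsilon^2t^2)$. Their type is at most $\pi(d+\varepsilon)=\pi$. Set
$$x(t)=c\,\varepsilon\sum_j s(t_j+)\,g_j(t-t_j).$$
By (S1), $|x|\le1$ for small $c$. The partial sums obey the same bound, so $x$ has type at most $\pi$. Every summand fits $s$, so $x$ fits $s$ and the slopes add.

For $0\le j<1/\varepsilon$ we have $\varepsilon t_j\le CX$. Then (5) and Cauchy's estimate give $\log|\dot\Pi(t_j)|\le CX^2$, and therefore
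$$\log|\dot g_j(-t_j)|\ge-C_1X_j^7-CX^2 .$$
There are at least $1/\varepsilon$ such $j$. Bound their arithmetic mean below by their geometric mean, and use that $X_j$ has the Palm law of $X$. This gives $\mathbb E^0\log|\dot x(0)|\ge-C$. ∎

## V. Achievable Rate with Steep Zero-Crossings

We add an entropy condition.

- **(S3)** The joint density of $t_2-t_1,\dots,t_{j+1}-t_j$ is $O(e^{-jh})$ as $j\to\infty$. The implied constant may depend on the source.

**Lemma 2.** *Under (S1)–(S3), the signal $x$ of Lemma 1 satisfies $I'(\sqrt\rho\,x)\ge d(L+h)-C$.*

*Proof.* Take $M=\lceil\sqrt\rho\rceil$. Let $U_i$ list the integers $\lfloor Mt_k\rfloor$ for the transitions in $[i,i+1)$, and put $U^T=(U_0,\dots,U_{T-1})$.

Fix $d_1<d$ and $j=\lfloor d_1T\rfloor$. With probability tending to one, $U^T$ shows more than $j$ transitions. Such a value of $U^T$ confines each of the first $j$ distances to an interval of length $2/M$, so its probability is $O((2e^{-h}/M)^j)$. Letting $d_1\uparrow d$ gives
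$$\liminf_{T\to\infty}H(U^T)/T\ge d(L+h-\log2). \tag{6}$$

Next we describe $U_i$ given the output. As reference points take $i$ and the sign changes of the samples in $[i-1,i+2]$. By (4), their expected number is at most four. We specify the number of transitions in the cell, which is bounded by (S1). For each transition we specify the nearest reference point and the integer offset from it, in samples. An offset $k$ can be encoded with $2\log(1+|k|)+C$ nats.

For a transition $t$, let $\xi=|\dot x(t)|\le\pi$, and put
$$\nu=1+\sup_{|v-t|\le1}|n(v)|,\qquad \tau=\frac{2\nu}{\xi\sqrt\rho}.$$
Note that $1/M\le2\tau$. Bernstein's inequality gives $|\ddot x|\le\pi^2$. Hence, for $0<v\le\xi/\pi^2$, the values $x(t\pm v)$ have opposite signs and modulus at least $\xi v/2$.

If $3\tau\le\xi/\pi^2$, each side of $t$ has a sample at distance between $\tau$ and $3\tau$, and there the signal exceeds the noise. A reference point then lies within $3\tau$ of $t$. Otherwise the point $i$ lies within $1<3\pi^2\tau/\xi$ of $t$. In both cases the offset is at most $C\nu/\xi^2$.

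By Lemma 1 and Campbell's formula, the expected description length is at most $C$ per cell. The cells at the two ends are negligible as $T\to\infty$. Thus $H(U^T|y_M^T)\le CT+o(T)$, and subtracting this from (6) proves the lemma. ∎

## VI. Characterization of the Received Zero-Crossings

In this section $x$ is an arbitrary input and all constants are absolute.

### A. Information Carried by the Zeros

We measure the crowding of the received zeros and the fluctuation of the received amplitude by
$$\Phi(z)=\sum_{\zeta\in\mathcal Z\setminus\{z\}}\chi_{\zeta}(z),\qquad \varphi=\mathbb E\sum_{z\in\mathcal Z\cap[0,1)}\Phi(z),\qquad \Delta=\mathbb E|u(0)| .$$
Let $\mathcal A$ be a set of at most $q$ real numbers, and let $\delta>0$. Call $z\in\mathcal Z$ *predictable* if $|z-\zeta-a|\le2\delta$ for some earlier zero $\zeta$ and some $a\in\mathcal A$. Let $\vartheta$ be the intensity of predictable zeros.

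**Lemma 3.** *We have*
$$I'(x)\le d_rL-\frac\varphi4-\vartheta\log\frac1{4q\delta}+C .$$

*Proof.* Let $Z=(z_1<\dots<z_N)$ be the zeros of $r$ in $(0,T)$. They determine $y_M^T$ up to one sign, so it suffices to bound $I(x;Z)$. Densities refer to Lebesgue measure on ordered tuples of each length, with mass one on the empty tuple. Put
$$\Sigma(Z)=[\operatorname{sinc}(z_j-z_k)]_{j,k},\qquad J=\frac{\prod_k|\dot r(z_k)|}{\sqrt{\det\Sigma(Z)}},$$
with $J=1$ if $N=0$.

Condition on $x$. Let $f\ge0$ be continuous with compact support in the set of strictly ordered $l$-tuples. Since the zeros are simple,
$$\sum_{\mathbf z:\ r(z_1)=\dots=r(z_l)=0}\frac{f(\mathbf z)}{\prod_k|\dot r(z_k)|}\le\liminf_{\eta\downarrow0}\int f(\mathbf z)\prod_k\frac{\mathbf 1\{|r(z_k)|<\eta\}}{2\eta}\,d\mathbf z .$$
The Gaussian vector $(r(z_k))_k$ has density at most $\det\Sigma(\mathbf z)^{-1/2}$. By Fatou's lemma, the left side has expectation at most $\int f\det\Sigma^{-1/2}$.

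This is an inequality between Radon measures, so it extends to all Borel $f\ge0$. Apply it to $f\sqrt{\det\Sigma}$, keep only the tuple $Z$, and sum over $l$. We obtain
$$\mathbb E\big[f(Z)/J\,\big|\,x\big]\le\int f .$$
In particular, $Z$ has a conditional density $p(\cdot|x)$. Taking $f=p(\cdot|x)$ and applying Jensen's inequality gives $\mathbb E\log(p(Z|x)/J)\le0$. Hence, for a reference probability density $p_0$,
$$I(x;Z)\le\mathbb E\log\frac{p(Z|x)}{p_0(Z)}\le\mathbb E\log J-\mathbb E\log p_0(Z). \tag{7}$$

Let $\Phi_T$ be defined like $\Phi$, using only the zeros in $(0,T)$. Put $V=\mathcal P\mathcal P(r^2)/\rho$, so that $\mathbb EV(0)\le2$. Appendix B proves
$$\log J\le\sum_k\Big(L+C+\tfrac12\log V(z_k)-\tfrac12\Phi_T(z_k)\Big). \tag{8}$$
Suppose the cell $[i,i+1)$ contains $N_i$ zeros. Each of them has $\Phi_T\ge\frac12(N_i-1)\log2$. Also $V\le2V(i)$ on the cell, by comparison of Poisson kernels. Therefore
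$$\sum_{z_k\in[i,i+1)}\tfrac12\log V(z_k)\le\frac{\log2}8N_i^2+C\big(\log^+2V(i)\big)^2\le\frac14\sum_{z_k\in[i,i+1)}\Phi_T(z_k)+N_i+CV(i).$$
Sum over the cells. By monotone convergence, $\liminf T^{-1}\mathbb E\sum_k\Phi_T(z_k)\ge\varphi$. Hence
$$\limsup_{T\to\infty}T^{-1}\,\mathbb E\log J\le d_rL-\varphi/4+C .$$

For $p_0$, take the point process with the following conditional intensity $\gamma(t)$. It equals $1+1/(4q\delta)$ if $|t-\zeta-a|\le2\delta$ for an earlier point $\zeta$ and some $a\in\mathcal A$, and equals $1$ otherwise. Its density is $p_0(Z)=e^{-\int_0^T\gamma}\prod_k\gamma(z_k)$ [19, Ch. 7]. Since $\int_0^T\gamma\le T+N$,
$$\limsup_{T\to\infty}\,-T^{-1}\,\mathbb E\log p_0(Z)\le2-\vartheta\log\frac1{4q\delta}.$$
Inserting both estimates into (7) proves the lemma. ∎

A comparison with the unquantized channel, given in Appendix C, yields a second bound.

**Lemma 4.** *We have $I'(x)\le L-\Delta/2+C$.*

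Now suppose that $I'(x)\ge L-\kappa$ with $\kappa\ge1$. Lemma 3 with $\mathcal A=\emptyset$, Lemma 4 and (4) give
$$1-d_r\le C\kappa/L,\qquad \varphi\le C\kappa,\qquad \Delta\le C\kappa . \tag{9}$$

### B. Insertions and Deletions

Put $E=[-1,2]$. Call the cell $[0,1]$ *regular* if:

1. $|n|+|\dot n|\le\rho^{0.1}$ and $|\ddot r|\le\rho^{0.55}$ on $E$;
2. $\int_E\Omega\le1/10$;
3. $\int_E\big(\mathcal P(u^-)+\sum_{z\in\mathcal Z}\chi_z\big)+\sum_{z\in\mathcal Z\cap[-2,3]}\Phi(z)\le L/100$.

Regularity of other cells is defined by translation. Let $\eta=\rho^{-1/4}$.

**Lemma 5.** *Under (9), a cell is regular with probability at least $1-C\kappa/L$. On an interval covered by regular cells, every zero of $r$ lies within $\eta$ of exactly one crossing of $x$, and conversely. The numbers of zeros and of crossings in the interval differ by at most two.*

*Proof.* Condition 1 fails with probability $O(\rho^{-0.1})$. This follows from Markov's inequality, the bound $\sup_Ef^2\le C\int_E(f^2+\dot f^2)$, and bandlimitation. Conditions 2 and 3 fail with probability $O(\kappa/L)$ by Markov's inequality, (4) and (9).

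Let the cell be regular and $t\in E$. We bound the terms of (3), comparing them with their integrals over a unit subinterval of $E$ containing $t$.

- A nonreal zero within distance one of $t$ would contribute at least $\frac12\log\frac54>\frac1{10}$ to $\int_E\Omega$. So there is none, and (2) gives $\Omega(t)\le0.4$.
- By comparison of Poisson kernels, $\mathcal P(u^-)(t)\le3\int_E\mathcal P(u^-)$.
- By (2), the real zeros at distance more than one contribute at most $4\int_E\sum\chi_z$.
- If the nearest real zero $z$ is within distance one, every other real zero $\zeta$ satisfies $|z-\zeta|\le2|t-\zeta|$. These contribute at most $4\Phi(z)$, and $\chi_z(t)\le\log(\sqrt2/|t-z|)$.

Together with condition 3, identity (3) now gives
$$|r(t)|\ge\rho^{0.48}\min\big(1,\operatorname{dist}(t,\mathcal Z)\big),\qquad t\in E .$$
Thus $|r|>|n|$ wherever $\operatorname{dist}(t,\mathcal Z)\ge\eta$, and there $x$ has the sign of $r$.

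At a zero $z$ within $\eta$ of the cell, $|\dot r(z)|\ge\rho^{0.48}$. On $(z-2\eta,z+2\eta)$ we then have $|\dot r|\ge\rho^{0.48}-2\rho^{0.3}>|\dot n|$. So both $r$ and $x$ are strictly monotone there, and $x$ has exactly one crossing in $(z-\eta,z+\eta)$. These intervals are disjoint, so at most one matched pair straddles each endpoint of the given interval. ∎

### C. Number of Zero-Crossings

*Proof of Theorem 3.* Let $\mathbf 1_\ell$ be the indicator of $[0,\ell]$. Integrating (3) over this interval gives
$$\sum_{z\in\mathcal Z}\Big(\frac{\chi_0}{\pi}*\mathbf 1_\ell\Big)(z)=\ell-\frac1\pi\int_0^\ell\Omega+\frac1\pi\int u\,(\mathcal P\mathbf 1_\ell-\mathbf 1_\ell).$$
Both $\chi_0/\pi$ and the Poisson kernel are probability densities bounded by $C/t^2$. Convolution with either one therefore changes $\mathbf 1_\ell$ by at most $C\log\ell$ in $L^1$. With (4) and (9), the number $N_r(\ell)$ of received zeros in $(0,\ell]$ satisfies
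$$\mathbb E|N_r(\ell)-\ell|\le(1-d_r)\ell+C(1+\Delta)\log\ell\le C\kappa\log\ell .$$
By Lemma 5, $|N_x(\ell)-N_r(\ell)|\le2$ except with probability $C\kappa\ell/L$. Markov's inequality completes the proof. ∎

## VII. Matching Lower and Upper Bounds

We now prove Theorem 2. Constants may depend on $m$ and $q$.

### A. Lower Bounds

Each source below is taken in its stationary version, with a uniform initial sign. For centered i.i.d. variables, the inequalities of Doob and Marcinkiewicz–Zygmund bound the $L^7$ norm of the maximum of the first $j$ absolute partial sums by $C\sqrt j$ times the $L^7$ norm of one term. This verifies (S2) for the fixed law in part (d). A bounded density gives (S3), so Lemma 2 proves (d).

For the other parts take $\mu=1+1/L$, so that $\varepsilon=1/(L+1)$. Let $Y_k$ be i.i.d. and uniform on $[-\frac12,\frac12]$.

*Part (a).* Use i.i.d. blocks. A block has length $m\mu+Y_0/(\Lambda\sqrt L)$, and its interior transitions lie at distances $i\mu+Y_i/\Lambda$, $1\le i<m$, from its start. The left side of (S2) is at most $C(1+\sqrt{j/L})/\Lambda$. The density of a block is at most $\Lambda^m\sqrt L$, so (S3) holds with $h=-\Lambda/(2m)-\log\Lambda$.

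*Part (b).* Let each distance be $1$ plus an independent exponential variable of mean $1/L$. In physical units this is $\lambda=W\log\rho$. The left side of (S2) is at most $C\sqrt j/L$, and (S3) holds with $h=-\Lambda$.

*Part (c).* Place the transitions at $\mu(k+\Theta)+Y_k/\Lambda$, with $\Theta$ uniform on $[0,1]$. All distances exceed $1-1/\Lambda$. The left side of (S2) is at most $1/\Lambda$, and (S3) holds with $h=-\log\Lambda$.

In all three cases (S1) and (S2) hold uniformly in $\rho$, because $\log(2/\varepsilon)=\Lambda+O(1)$. Lemma 2 gives $I'\ge L+h-C$. Since $2WL=W\log\rho$ and $\Lambda=\log\log\rho-\log2$, these are the asserted lower bounds.

### B. Upper Bounds

We may assume $I'(x)\ge L-2\Lambda$, since otherwise there is nothing to prove. Take $m=1$ in part (b), and set
$$\kappa=2\Lambda,\qquad \ell=\lfloor L/\Lambda^2\rfloor,\qquad K=\Lambda^3,\qquad j=\lfloor(\ell-K)/m\rfloor-1 .$$
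Let $\mathcal E$ be the event that all cells of $[0,\ell]$ are regular, $N_x(\ell)\ge\ell-K$, and $N_x(jm-K)\le jm$. Lemma 5 and Theorem 3 give $\Pr(\mathcal E)\ge1-C/\Lambda$.

*Part (a).* Write $Q(\xi;\delta)=\max_a\Pr(a\le\xi\le a+\delta)$. The Kolmogorov–Rogozin inequality [22, Ch. III] states that, for independent $\xi_i$ and $0<\delta\le D$,
$$Q\Big(\sum_i\xi_i;D\Big)\le\frac{CD}{\delta\sqrt{\sum_i(1-Q(\xi_i;\delta))}} . \tag{10}$$
Put $\delta=\Lambda^5/\sqrt L$. For each label, choose an interval $[a,a+\delta]$ of maximal probability for the block length. Let $\mathcal A$ be the set of these at most $q$ values of $a$. Call a block *typical* if its length lies in the interval of its label.

Among the crossings after time $0$, the boundary $B_j$ has index between $jm+1$ and $jm+m$. On $\mathcal E$ it therefore lies in $(jm-K,\ell]$, an interval of length at most $3K$. Condition on $B_0$ and the labels. Except with probability $C/\Lambda$, the conditional probability that $B_j$ lies in this interval is at least $1/2$. In that case (10), with $D=3K$, bounds the conditional mean number of atypical blocks among the first $j$ by
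$$CK^2/\delta^2=CL/\Lambda^4\le Cj/\Lambda^2 .$$
So the unconditional mean number of atypical blocks is at most $Cj/\Lambda$.

On $\mathcal E$, Lemma 5 matches the boundaries of each of these $j$ blocks to received zeros. Since $2\eta\le\delta$, every typical block yields a distinct predictable zero in $[0,\ell+1]$. Hence $\vartheta(\ell+1)\ge j(1-C/\Lambda)$, which gives $\vartheta\ge1/m-C/\Lambda$. By Lemma 3,
$$I'(x)\le L-\Big(\frac1m-\frac C\Lambda\Big)\Big(\frac\Lambda2-5\log\Lambda-\log4q\Big)+C\le L-\frac{\Lambda}{2m}+C\log\Lambda .$$

*Part (b).* Put $\delta=\Lambda^6/L$, $q=1$ and $\mathcal A=\{1\}$. On $\mathcal E$, the interval $[0,\ell]$ contains at least $\ell-K-1$ complete distances, each at least one. Their excesses over one sum to at most $K+1$. So at most $(K+1)/\delta\le C\ell/\Lambda$ of them exceed $1+\delta$. By Lemma 5, each of the others yields a distinct predictable zero. Thus $\vartheta\ge1-C/\Lambda$, and Lemma 3 gives
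$$I'(x)\le L-\Lambda+C\log\Lambda .$$
This completes the proof of Theorem 2. ∎

## VIII. Conclusion

A stationary ergodic zero-crossing source can be carried by a strictly bandlimited signal whenever its mean rate is below $2W$. The saturation found in [1] is therefore not forced by the distances used there. With a suitable waveform and $W/\lambda=1/\log\rho$, those distances attain the full pre-log, and they are optimal to second order under the minimum distance $1/(2W)$.

Independence and this minimum distance nevertheless each cause an unbounded loss. Modulating the crossing positions around a fixed clock removes the $\log\log\rho$ term.

Several points remain open. We have not reduced the $O(\log\log\log\rho)$ remainder to a constant, and Theorem 1 does not cover the critical rate $2W$. Our waveforms are noncausal, and the results concern mutual information rates rather than explicit codes.

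## Appendix A: Estimates for the Canonical Product

With $\zeta=z/\mu$, comparison with the sine product gives
$$\Pi(z)=\frac{\mu\sin\pi\zeta}{\pi}\prod_{k\ne0}\Big(1+\frac{\zeta e_k}{(k+e_k)(k-\zeta)}\Big).$$
The product converges because $e_k=O(|k|^{2/3})$. By (S1), $|k+e_k|\ge c|k|$. For the integer $k$ nearest to $\zeta$, use $|\sin\pi\zeta|\le Ce^{\pi|\operatorname{Im}\zeta|}\min(1,|k-\zeta|)$. This yields
$$\log|\Pi(z)|\le C+\pi|\operatorname{Im}\zeta|+C\sum_{k\ne0}\frac{|\zeta|\,|e_k|}{|k|(1+|k-\zeta|)} .$$
The coefficient of $|e_k|$ in the sum is at most $1/|k|+1/(1+|k-\zeta|)$ for $|k|\le2|\zeta|$, and at most $2|\zeta|/k^2$ otherwise. By the definition of $X$, the sum is therefore at most
$$CX(1+\varepsilon|\zeta|)^{2/3}\,\frac{\log(2+|\zeta|)}{\log(2/\varepsilon)} .$$
Since $2+|\zeta|\le(2/\varepsilon)(1+\varepsilon|\zeta|)$, the last fraction is at most $C(1+\varepsilon|\zeta|)^{1/12}$. This proves the first part of (5).

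Both $\Pi_j(z-t_j)$ and $\Pi(z)/\dot\Pi(t_j)$ are limits of
$$(z-t_j)\prod_{k\ne j}\frac{t_k-z}{t_k-t_j},$$
taken over $|k-j|\le N$ and over $|k|\le N$, respectively. The two products differ by $2|j|$ factors, each of which tends to one. The limits thus agree, and differentiating at $z=0$ gives the second part of (5).

## Appendix B: Upper-Bounding the Jacobian

The functions $v_k(t)=r(t)/(t-z_k)$ belong to $PW$. Their inner products with $\operatorname{sinc}(t-z_j)$ are $v_k(z_j)$, which equals $\dot r(z_k)$ for $j=k$ and zero otherwise. The Cauchy–Schwarz inequality for Gram determinants therefore gives
$$J^2\le\det[\langle v_j,v_k\rangle].$$
We change to a Malmquist–Takenaka basis. Put
$$F(t)=r(t)\prod_j\frac{t-z_j+i}{t-z_j},\qquad \tilde v_k(t)=\frac{F(t)}{t-z_k+i}\prod_{j<k}\frac{t-z_j-i}{t-z_j+i}.$$
Both $v_k$ and $\tilde v_k$ equal $r(t)/\prod_j(t-z_j)$ times a polynomial of the form
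$$\prod_{j<k}(t-\alpha_j)\prod_{j>k}(t-\beta_j).$$
For $v_k$ we have $\alpha_j=\beta_j=z_j$, and for $\tilde v_k$ we have $\alpha_j=z_j+i$ and $\beta_j=z_j-i$. The coefficient matrix of these $N$ polynomials has determinant $\pm\prod_{j<k}(\alpha_j-\beta_k)$. To see this, evaluate them at the $\beta_l$, which gives a triangular matrix, and divide by the Vandermonde determinant.

Applying Hadamard's inequality to the $\tilde v_k$ gives
$$J^2\le\prod_{j<k}\frac{(z_j-z_k)^2}{(z_j-z_k)^2+4}\ \prod_k\pi\,\mathcal P(|F|^2)(z_k).$$
By (3) and Jensen's inequality,
$$|F|^2=r^2\exp\Big(2\sum_j\chi_{z_j}\Big)\le e^{2\pi}\exp(\mathcal P\log r^2)\le e^{2\pi}\,\mathcal P(r^2).$$
The product over $j<k$ is at most $\exp(-\sum_k\Phi_T(z_k))$. Taking logarithms proves (8).

## Appendix C: Comparison with the Unquantized Channel

We prove Lemma 4. Let $b=1+1/\lceil L\rceil$. Add to $r$ an independent Gaussian noise with the same spectral level as $n$ on $\pi<|\omega|\le\pi b$, and sample the sum at the times $k/b$. This gives $R_k=x(k/b)+G_k$, where the $G_k$ are i.i.d. $\mathcal N(0,b)$.

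The spectral measure of the sum has no atoms at $\pm\pi b$, so the functions $e^{i\omega k/b}$ span its $L^2$ space. Hence $r(t)$, which corresponds to $e^{i\omega t}\mathbf 1\{|\omega|\le\pi\}$, is a mean-square limit of finite linear combinations of the $R_k$.

Fix $M$ and $0<p<1/2$. Only finitely many offsets occur between the two sampling grids, and $r(t)\ne0$ almost surely. So each $y(j/M)$ can be guessed, with error probability at most $p$, from the $R_k$ within a fixed distance. Fano's inequality gives
$$I(x;y_M^T)\le(bT+O(1))\,I(x(0);R_0)+MT\,h_2(p).$$
Letting $T\to\infty$ and then $p\to0$ yields $I'(x)\le b\,I(x(0);R_0)$.

We bound the differential entropy of $R_0$ with the reference density $|v|^{-1/2}e^{-v^2/\rho}/(\Gamma(\frac14)\rho^{1/4})$. This gives
$$I(x(0);R_0)\le\tfrac12L+\tfrac12\mathbb E\log|R_0|+C .$$
The variable $r(0)$ has density at most one, and $R_0-r(0)$ has variance at most one. Therefore
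$$\mathbb E\log|R_0|\le\mathbb E\log^+|r(0)|+C\le L+\mathbb Eu(0)+C .$$
Finally, $\mathbb Eu^+\le\frac12\mathbb Ee^{2u}\le1$, so $\mathbb Eu\le2-\Delta$. Thus $I(x(0);R_0)\le L-\Delta/2+C$, and multiplication by $b$ adds at most a constant. ∎
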